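# The Limits of Prior Swapping in Conjugate Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior swapping (Neiswanger & Xing, 2017) keeps a surrogate for a posterior computed under a convenient prior, and later multiplies it by a ratio of priors. We ask: *how much better could any method do, if it must also work from a summary of the data?* We answer this for Kullback–Leibler error when the convenient posterior is Gaussian. The obvious reduction to Gaussian surrogates, moment matching, can increase the error without bound. We show instead that any density can be turned into a Gaussian one, using eleven fresh posterior samples, with no increase in expected error. This holds in every dimension and for every mean and covariance.

We then consider linear regression with any random design whose Gram matrix and inverse Gram matrix have finite mean. Among methods that keep the least-squares estimate and $B$ further nats, the minimax error over all target priors is the distortion–rate function of the posterior covariance, up to an explicit shift in $B$. Prior swapping attains it. For $n\times d$ Gaussian designs with $d\to\infty$ and $B=\beta d^2$, the error is asymptotic to $\frac{d^2}{4n}e^{-4\beta}$ when $n/d\to\infty$. When $n/d\to\delta>1$, we give a closed-form lower bound and determine exactly the budgets at which it is attained.

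## 1. Introduction

A Bayesian analysis is often revisited after its data have become unavailable or too costly to read. What remains is a summary, such as:

- A point estimate and a covariance matrix, stored to limited precision.
- Posterior samples. These can be reweighted for a new prior, but importance sampling typically needs a number of them exponential in the divergence between the two posteriors (Chatterjee & Diaconis, 2018).
- A density fitted to such samples, possibly with a nonparametric correction (Hjort & Glad, 1995).

Neiswanger & Xing (2017) proposed a simple way to reuse such a summary. One does inference under a convenient *false prior* $\pi_f$ and keeps a surrogate $\tilde p_f$ for the resulting *false posterior*. When a *target prior* $\pi$ arrives, one reports

$$p_s(\theta)\propto \tilde p_f(\theta)\,\pi(\theta)/\pi_f(\theta).\tag{1}$$

They considered parametric surrogates and semiparametric corrections of them. Their running example and first experiments use conjugate models, where the false posterior is Gaussian.

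We ask how far this scheme can be improved in such models, either by storing something else or by using a rule other than (1).

It is tempting to say that a Gaussian posterior calls for a Gaussian surrogate. However, a summary leaves the mean and covariance uncertain, so the best report is a mixture of Gaussians. Such a mixture can be far better than every single Gaussian (Sec. 2.1). A lower bound has to control all of these mixtures.

Our main tool shows that their advantage is worth at most eleven false posterior samples, regardless of dimension or conditioning. We transport the given density to a standard normal, and replace the transport map by its average slope over a two-dimensional sphere through four samples. The other seven samples fix the intercept. Eleven samples are cheap compared with a covariance matrix, so the tool gives storage lower bounds with exact constants.

Below we describe this construction, derive the optimality of (1), and characterize the storage needed in linear regression. We then evaluate the tradeoff for Gaussian designs. The results concern information, and we make no claim about running time.

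## 2. Methodology

Let $D$ be the data, let $\theta\in\mathbb R^d$ be the parameter, and write $p_f=p_f(\cdot\mid D)$ and $p=p(\cdot\mid D)$ for the false and target posteriors. A *summary* $W$ is a possibly randomized function of $D$. A *decoder* maps the summary and the target prior to a distribution $\hat p$. Its *error* is $\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)$.

All Gaussians are nondegenerate. Entropy $H$ and mutual information $I$ are in nats.

### 2.1 Moment Matching and Predictive Densities

We first look at the obvious way to make a surrogate Gaussian, and at what is known about the cost of doing so.

Suppose the false posterior is either $\mathcal N(0,1)$ or $\mathcal N(0,\sigma^2)$. The equal mixture of the two has error at most $\log 2$ in both cases. The Gaussian with the same moments has error about $\log\sigma$ in the first case. In fact, every Gaussian-valued rule has expected error at least $\frac14(\log\sigma-1)$ in one of the cases, even when it is given a sample from the false posterior (Appendix A).

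Gains from leaving the model are well known in predictive density estimation. Aitchison (1975) showed that mixtures improve on plug-in densities. Komaki (1996) found the gain from $T$ samples to be of order $T^{-2}$ in regular models of fixed dimension. For sparse high-dimensional means, Mukherjee & Johnstone (2015) showed that minimax predictive densities lie outside the Gaussian family. We measure such gains in extra samples, following Hodges & Lehmann (1970). We know of no earlier bound of this kind that is nonasymptotic, free of the dimension, and valid for every estimator.

On the storage side, the Gaussian information bottleneck (Chechik et al., 2005) treats a posterior with known covariance, and Bansal et al. (2026) study information rates of general posterior summaries. Dagan et al. (2019) prove quadratic space lower bounds for linear prediction. OpenAI (2026) uses repeated posterior draws to bound, up to constants, the information in a message formed from Gaussian measurements. We also use posterior draws as an analytical device. Our aim is the exact error when the budget is comparable to the size of the covariance matrix.

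### 2.2 Making a Surrogate Gaussian

Let $\tilde\theta_1,\dots,\tilde\theta_{11}$ be independent draws from an unknown Gaussian $P$. Define

$$\Omega=\Big\{\omega\in\mathbb R^4:\ \sum_k\omega_k=1,\ \sum_k\omega_k^2=1\Big\},\qquad \tilde\theta_\omega=\sum_{k=1}^4\omega_k\tilde\theta_k .$$

The set $\Omega$ is a two-dimensional sphere, and every $\tilde\theta_\omega$ has law $P$. Four samples thus supply a whole sphere of correlated samples. Write $d\omega$ for the uniform probability measure on $\Omega$.

**Definition.** The *linearization* of a smooth function $f$ is the random affine function

$$(\mathcal Af)(\theta)=\frac17\sum_{l=5}^{11}\Big[f(\tilde\theta_l)+a_f\cdot(\theta-\tilde\theta_l)\Big],\qquad a_f=\int_\Omega\nabla f(\tilde\theta_\omega)\,d\omega.\tag{2}$$

We will show that $\mathcal A$ does not increase second moments under any Gaussian. The sampling noise it adds is no larger than the nonlinear part of $f$ that it removes. This also extends $\mathcal A$ to nonsmooth $f$.

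> **Algorithm 1: Gaussian replacement of a density $q$**
>
> 1. Form the increasing triangular map $G$ that sends $q$ to $\mathcal N(0,I)$ (Rosenblatt, 1952; Knothe, 1957).
> 2. Apply $\mathcal A$ to each coordinate of $G$.
> 3. Return the Gaussian $\mathcal G_q$ that the affine map $\mathcal AG$ sends to $\mathcal N(0,I)$.

**Theorem 2.1.** *For every density $q$ on $\mathbb R^d$, the rule $\mathcal G_q$ satisfies*

$$\mathbb E\,\mathrm{KL}\big(P\,\|\,\mathcal G_q(\tilde\theta_1,\dots,\tilde\theta_{11})\big)\le \mathrm{KL}(P\,\|\,q)$$

*simultaneously for all Gaussians $P$, where the $\tilde\theta_k$ are i.i.d. from $P$. If the mean of $P$ is known, a variant with three samples has the same guarantee.*

**Corollary 2.1.1.** *For every density estimator based on $T$ i.i.d. samples, there is a Gaussian-valued estimator based on $T+11$ samples whose KL risk is no larger at any Gaussian.*

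So when the false posterior is Gaussian, no semiparametric estimate of it saves more than eleven samples over the Gaussian-valued ones. The example in Sec. 2.1 shows that one sample would not suffice in Theorem 2.1. We do not know the least number that does.

### 2.3 Optimality of Prior Swapping

We now turn to the target posterior. Let $\theta\sim\pi_f$, and assume that $p_f$ is almost surely Gaussian.

A *prior update* is a random variable $S$ that has a conditional density $\kappa(s\mid\theta)$ with respect to a fixed $\sigma$-finite measure, and is independent of everything else given $\theta$. It defines the target prior $\pi\propto\pi_f\,\kappa(S\mid\cdot)$. For example, $S$ may reveal signs, an ordering, or which coefficients are small. The target prior need not be Gaussian or close to $\pi_f$.

The best decoder reports the law of $\theta$ given $(W,S)$, and has error $I(\theta;D\mid W,S)$. The largest value of this error over all updates is $\varepsilon(W)=I(\theta;D\mid W)$, attained when $S$ is uninformative.

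**Theorem 2.2.** *In this setting, let $W$ be any summary with $\varepsilon(W)<\infty$.*

*(a) There is a Gaussian $\tilde p_f$, computed from $W$ and eleven fresh false posterior samples, for which (1) has error at most $\varepsilon(W)$ under every prior update.*

*(b) For each $K\ge11$ there is a Gaussian $\tilde p_f$, computed from $W$ and $K$ fresh false posterior samples, such that under every prior update $S$,*

$$\mathbb E\,\mathrm{KL}(p\,\|\,p_s)\le I(\theta;D\mid W,S)+\frac{11}{K-10}\,\varepsilon(W).$$

Part (a) matches the best worst-case guarantee that $W$ permits. In part (b), a single Gaussian competes with the best decoder for each update separately.

### 2.4 The Cost of Storage

Consider the linear model $y=X\theta+\mathcal N(0,I_n)$. The design $X$ is random, independent of $\theta$, and has full column rank. Put

$$\Sigma=(X^\top X)^{-1},\qquad m=\Sigma X^\top y.$$

A flat false prior gives the false posterior $\mathcal N(m,\Sigma)$.

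A *method of size $B$* keeps $m$ and a discrete summary $W$, with $H(W)\le B$ whatever the law of $\theta$. This includes every summary with at most $e^B$ values. We do not charge for the $d$ entries of $m$; charging for them would preserve our lower bounds. The decoder receives $(m,W,\pi)$. Define

$$\mathcal E(B)=\inf_{\text{methods of size }B}\ \sup_\pi\ \mathbb E\,\mathrm{KL}(p\,\|\,\hat p).$$

Here $\pi$ ranges over all probability distributions on $\mathbb R^d$, and the data are generated with $\theta\sim\pi$.

For positive definite matrices, Stein's loss is

$$L(A,C)=\mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,C)\big)=\tfrac12\big[\operatorname{tr}(C^{-1}A)-\log\det(C^{-1}A)-d\big].$$

The distortion–rate function of $\Sigma$ is

$$\Delta(R)=\inf\{\mathbb E L(\Sigma,\hat\Sigma):I(\Sigma;\hat\Sigma)\le R\}.$$

It is convex and nonincreasing, and $\Delta(0)=\frac12(\log\det\mathbb E\Sigma-\mathbb E\log\det\Sigma)$.

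**Theorem 2.3.** *Suppose $\mathbb E\operatorname{tr}\Sigma+\mathbb E\operatorname{tr}\Sigma^{-1}<\infty$. For $B>0$,*

$$\Delta\big(B+11\Delta(0)\big)\ \le\ \mathcal E(B)\ \le\ \Delta\big(B-\log(B+1)-5\big),$$

*where the upper bound applies when its argument is nonnegative. The upper bound is achieved by methods of the form (1) with $\tilde p_f=\mathcal N(m,\hat\Sigma)$.*

If the eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$, then $\Delta(0)=O(d)$. Both shifts are then negligible for budgets of order $d^2$. The appendix contains the proofs.

## 3. Results for Gaussian Designs

We now evaluate $\mathcal E$ when the rows of $X$ are i.i.d. centered Gaussian vectors with known covariance. Two procedures give the upper bounds:

- **Sample fit:** estimate $\Sigma$ from false posterior samples, and encode the estimate.
- **Rotation codebook:** store the best among many random rotations of one fixed matrix.

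For $t>1$, let

$$\mathsf D(t)=\tfrac12\big[1+(t-1)\log(1-1/t)\big],\qquad \mathsf F(t)=\tfrac14\big[\log(t-1)-t-t^2\log(1-1/t)\big].$$

The function $\mathsf F$ increases to infinity, with $\mathsf F'(t)=\frac12[-1-t\log(1-1/t)]>\mathsf D(t)$.

**Theorem 3.1.** *For these designs, fix $\beta>0$ and let $d\to\infty$.*

*(a) If $n/d\to\infty$, then*

$$\mathcal E(\beta d^2)=(1+o(1))\,\frac{d^2}{4n}\,e^{-4\beta}.$$

*(b) Suppose $n/d\to\delta\in(1,\infty)$, and let $\tau>\delta$ solve $\mathsf F(\tau)-\mathsf F(\delta)=\beta$. Then*

$$\frac{\mathcal E(\beta d^2)}{d}\to\mathsf D(\tau)\quad\text{if and only if}\quad \tau\ge\tau_*:=1+\big(1+\delta^{1/3}\big)^3 .$$

*If $\tau<\tau_*$, every limit point of $\mathcal E(\beta d^2)/d$ lies in $(\mathsf D(\tau),\mathsf F'(\tau)]$.*

In case (a), each extra bit per free entry of $\Sigma$ divides the optimal error by four, and the sample fit is asymptotically optimal. In case (b), the sample fit gives the bound $\mathsf F'(\tau)$, and the rotation codebook is optimal above the threshold.

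For example, $\delta=8$ gives $\tau_*=28$. This corresponds to $\beta\approx0.329$, or about $0.95$ bits per free entry. Above that budget the formula is exact. Below it, the two bounds differ by less than 5%.

## 4. Conclusion

When the false posterior is Gaussian, no decoder has a better worst-case KL guarantee than prior swapping with a Gaussian surrogate and eleven extra samples. In linear regression this reduces the storage problem to quantizing a covariance matrix, and it yields exact constants for Gaussian designs. Three questions remain open here: the least number of samples in Theorem 2.1, a closed form below $\tau_*$, and analogues for nonconjugate models.

---

# Appendix

## A. Details on the Example (Sec. 2.1)

Let $\sigma>1$, and give the two false posteriors equal probability. Given one sample, the Gaussian with the least posterior expected loss is $\mathcal N(0,v)$, where $v$ is the posterior mean of the variance.

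The density ratio of $\mathcal N(0,\sigma^2)$ to $\mathcal N(0,1)$ is everywhere at least $1/\sigma$. So the wide component has posterior probability at least $1/(1+\sigma)$, and

$$v\ge\frac{\sigma+\sigma^2}{1+\sigma}=\sigma.$$

Under $\mathcal N(0,1)$, this Bayes rule therefore loses at least $\frac12(\log\sigma-1)$. The Bayes risk is at least half of that, and it bounds the maximum risk of every Gaussian-valued rule from below.

## B. Proofs of the General Guarantees

**Lemma B.1.** *Let $P$ be Gaussian, and let $f$ and its weak gradient lie in $L^2(P)$. If $\theta,\tilde\theta_1,\dots,\tilde\theta_{11}$ are i.i.d. from $P$, then $\mathbb E[(\mathcal Af)(\theta)^2]\le\mathbb E f(\theta)^2$.*

*Proof.* Since $\sum_k\omega_k=1$, definition (2) commutes with affine changes of variable. We may therefore take $P=\mathcal N(0,I)$.

Write the Hermite decomposition $f=\sum_j f_j$, and let $g=\sum_{j\ge2}f_j$. The operator $\mathcal A$ is linear and fixes affine functions. With $\bar\theta=\frac17\sum_{l\ge5}\tilde\theta_l$, we get

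$$(\mathcal Af)(\theta)=f_0+f_1(\theta)+\frac17\sum_{l\ge5}g(\tilde\theta_l)+a_g\cdot(\theta-\bar\theta).$$

The vector $a_g$ has mean $\mathbb E\nabla g=0$ and is independent of $(\theta,\tilde\theta_5,\dots,\tilde\theta_{11})$. The four terms are therefore orthogonal. Since $\operatorname{Cov}(\theta-\bar\theta)=\frac87I$,

$$\mathbb E(\mathcal Af)(\theta)^2=f_0^2+\|f_1\|^2+\tfrac17\|g\|^2+\tfrac87\,\mathbb E\|a_g\|^2 .$$

The sphere $\Omega$ has center $(\frac14,\frac14,\frac14,\frac14)$ and squared radius $\frac34$. By Archimedes' theorem, a coordinate of a uniform point on a two-dimensional sphere is uniformly distributed. Hence $\varrho=\omega\cdot\omega'$ is uniform on $[-\frac12,1]$ for independent uniform $\omega,\omega'\in\Omega$.

Given $\omega$ and $\omega'$, the vectors $\tilde\theta_\omega$ and $\tilde\theta_{\omega'}$ are standard normal with cross-covariance $\varrho I$. The components of $\nabla f_j$ have Hermite degree $j-1$, and $\|\nabla f_j\|^2=j\|f_j\|^2$. Mehler's formula gives

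$$\mathbb E\|a_g\|^2=\sum_{j\ge2}j\,\mathbb E[\varrho^{j-1}]\,\|f_j\|^2=\sum_{j\ge2}\tfrac23\big(1-(-\tfrac12)^j\big)\|f_j\|^2\le\tfrac34\|g\|^2 .$$

The claim follows because $\frac17+\frac87\cdot\frac34=1$. ∎

Consequently, $\mathcal A$ extends to a contraction $L^2(P)\to L^2(P^{12})$. Its values remain affine in $\theta$, since such functions form a closed subspace. Convergence in that subspace is $L^2$ convergence of the slope and the intercept.

### Proof of Theorem 2.1

We may assume $\mathrm{KL}(P\|q)<\infty$. Then $q>0$ almost everywhere.

*The triangular map.* Let $q_i(\cdot\mid\theta_{<i})$ be the successive conditional densities of $q$, and let $Q_i$ be their distribution functions. Set

$$G_i(\theta)=\Phi^{-1}\big(Q_i(\theta_i\mid\theta_{<i})\big).$$

For almost every $\theta_{<i}$, this function is locally absolutely continuous in $\theta_i$, with $\partial_iG_i>0$ almost everywhere. With $\varphi$ the standard normal density on $\mathbb R^d$,

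$$q(\theta)=\varphi(G(\theta))\prod_i\partial_iG_i(\theta)\quad\text{a.e.}\tag{3}$$

By data processing, $\mathrm{KL}(G_\#P\,\|\,\mathcal N(0,I))<\infty$. The variational formula for KL, with test function $\|z\|^2/4$, then shows that $G\in L^2(P)$. So $\mathcal AG$ is defined. Let $A$ be its slope matrix.

*The slope is triangular.* For $P=\mathcal N(b,C)$ and $0<r<1$, define the Ornstein–Uhlenbeck operator

$$U_rf(\theta)=\mathbb E f\big(b+r(\theta-b)+\sqrt{1-r^2}\,\xi\big),\qquad\xi\sim\mathcal N(0,C).$$

It preserves $P$-integrals and maps $L^2(P)$ into the class of Lemma B.1. As $r\to1$, it converges strongly to the identity in $L^1(P)$ and in $L^2(P)$.

The function $U_rG_i$ depends only on $\theta_1,\dots,\theta_i$. Applying (2) to it and letting $r\to1$ gives $A_{ij}=0$ for $j>i$.

Tonelli's theorem, applied to increments in $\theta_i$, gives $\partial_iU_rG_i=r\,U_r(\partial_iG_i)$. The left side is integrable, so $\partial_iG_i\in L^1(P)$. Each $\tilde\theta_\omega$ has law $P$, so letting $r\to1$ in $L^1$ gives

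$$A_{ii}=\int_\Omega\partial_iG_i(\tilde\theta_\omega)\,d\omega>0\quad\text{a.s.}$$

*Comparing the densities.* It follows that $\mathcal G_q(\theta)=\varphi(\mathcal AG(\theta))\prod_iA_{ii}$ is a Gaussian density. For an independent $\theta\sim P$, Lemma B.1 and Jensen's inequality give

$$\mathbb E\|\mathcal AG(\theta)\|^2\le\mathbb E\|G(\theta)\|^2,\qquad \mathbb E\log A_{ii}\ge\mathbb E\log\partial_iG_i(\theta).$$

By (3), $\mathbb E\log\mathcal G_q(\theta)\ge\mathbb E\log q(\theta)$. This is the required inequality.

*The rule does not depend on $P$.* Mollify $G\,\mathbf 1\{\|G\|\le k,\ \|\theta\|\le k\}$ to obtain $G^{(k)}\in C_c^\infty$ within $1/k$ of it in Lebesgue $L^2$. Then $G^{(k)}\to G$ in $L^2(P)$ for every Gaussian $P$ with $G\in L^2(P)$.

The maps $\mathcal AG^{(k)}$ are given by (2), which does not involve $P$. All the measures $P^{11}$ are equivalent, so they define the same limits in probability. We use this common limit, and return $\mathcal N(0,I)$ if it does not exist or is singular. If $q$ depends measurably on a parameter, the rule can be made jointly measurable by selecting a rapidly converging subsequence measurably in that parameter.

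*Known mean.* Translate the mean to zero. Let $\Omega$ be the unit sphere of $\mathbb R^3$, and set $\mathcal Af(\theta)=a_f\cdot\theta$. Now $\varrho$ is uniform on $[-1,1]$, and the calculation in Lemma B.1 gives

$$\mathbb E(\mathcal Af)(\theta)^2=\sum_{j\text{ odd}}\|f_j\|^2\le\|f\|^2.$$

The rest of the proof is unchanged. ∎

Corollary 2.1.1 follows by conditioning on the first $T$ samples.

### Proof of Theorem 2.2

Let $W_k$ consist of $W$ and the first $k$ false posterior samples. Given $D$, these samples are i.i.d. and independent of $(\theta,W,S)$. Let $q_k$ be the law of $\theta$ given $W_k$, and put

$$\varepsilon_k=\mathbb E\,\mathrm{KL}(p_f\|q_k)=I(\theta;D\mid W_k).$$

The chain rule shows that $\varepsilon_k$ is nonincreasing, with $\varepsilon_0=\varepsilon(W)$. It also gives

$$I(\theta;D\mid W_k,S)\le\min\{\varepsilon_k,\ I(\theta;D\mid W,S)\}.\tag{4}$$

For $k\ge11$, apply Theorem 2.1 to $q_{k-11}$, using samples $k-10,\dots,k$. The resulting Gaussian $\tilde p_f$ is a function of $W_k$, so

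$$\mathbb E\,\mathrm{KL}(q_k\|\tilde p_f)=\mathbb E\,\mathrm{KL}(p_f\|\tilde p_f)-\varepsilon_k\le\varepsilon_{k-11}-\varepsilon_k .$$

Compare the joint densities $q_k(\theta)\kappa(s\mid\theta)$ and $\tilde p_f(\theta)\kappa(s\mid\theta)$. Their divergence is $\mathrm{KL}(q_k\|\tilde p_f)$. Their conditionals given $s$ are the law of $\theta$ given $(W_k,S=s)$ and the swap density $p_s$. Hence

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(p\|p_s)&=I(\theta;D\mid W_k,S)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid W_k,S)\,\|\,p_s\big)\\
&\le I(\theta;D\mid W_k,S)+\varepsilon_{k-11}-\varepsilon_k .
\end{aligned}
$$

For (a), take $k=11$ and use the first bound in (4).

For (b), telescoping gives $\sum_{k=11}^K(\varepsilon_{k-11}-\varepsilon_k)\le11\varepsilon_0$. Choose the $k$ with the smallest summand, and use the second bound in (4). This choice does not depend on $S$. ∎

### Proof of Theorem 2.3

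*Upper bound.* Let $\hat\Sigma$ be a randomized function of $\Sigma$, and condition on $(X,\hat\Sigma)$. For any $\pi$, the joint laws

$$\pi(d\theta)\,\mathcal N(dm;\theta,\Sigma)\qquad\text{and}\qquad\pi(d\theta)\,\mathcal N(dm;\theta,\hat\Sigma)$$

have divergence $L(\Sigma,\hat\Sigma)$. Their conditionals given $m$ are $p$ and $p_s$. So prior swapping has error at most $\mathbb EL(\Sigma,\hat\Sigma)$ for every $\pi$.

It remains to encode $\hat\Sigma$. Write $I_2$ for $I(\Sigma;\hat\Sigma)$ in bits. The strong functional representation lemma (Li & El Gamal, 2018) provides $Z$ independent of $\Sigma$ such that $\hat\Sigma$ is a function of $(\Sigma,Z)$ and

$$H(\hat\Sigma\mid Z)\le I_2+\log_2(I_2+1)+4\quad\text{bits}.$$

By Carathéodory's theorem, a law on at most three values of $Z$ preserves both this conditional entropy and the expected loss. Store $W=(Z,\hat\Sigma)$. If $I(\Sigma;\hat\Sigma)\le R$ nats, then $H(W)\le R+\log(R+1)+5$ nats, whatever the prior. Take $R=B-\log(B+1)-5$.

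*Lower bound.* Fix a method of size $B$, and take $\pi=\mathcal N(0,\rho I)$. Below, $o(1)$ refers to $\rho\to\infty$ with $n$ and $d$ fixed.

The target posterior $p$ is Gaussian with covariance $\Sigma_\rho=(\Sigma^{-1}+I/\rho)^{-1}\preceq\Sigma$. Let $V$ consist of $m$, $W$ and eleven fresh samples from $p$. We may assume that $\hat p$ has a density, since discarding a singular part and renormalizing cannot increase its error.

Theorem 2.1 turns $\hat p$ into a Gaussian that is a function of $V$ and has no larger error. An error in the mean only adds to the divergence, and the conditional mean minimizes expected Stein's loss. With $C_\rho=\mathbb E[\Sigma_\rho\mid V]$, we obtain

$$\mathbb E\,\mathrm{KL}(p\|\hat p)\ge\mathbb EL(\Sigma_\rho,C_\rho)\ge\tfrac12\mathbb E\log\det C_\rho-\tfrac12\mathbb E\log\det\Sigma .$$

Let $C=\mathbb E[\Sigma\mid V]$. For $\eta>0$, monotonicity and concavity of $\log\det$ give

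$$\log\det C\le\log\det(C+\eta I)\le\log\det C_\rho+\eta\operatorname{tr}C_\rho^{-1}+\eta^{-1}\operatorname{tr}(C-C_\rho).$$

Jensen's inequality gives $\mathbb E\operatorname{tr}C_\rho^{-1}\le\mathbb E\operatorname{tr}\Sigma^{-1}+d/\rho$. Dominated convergence gives $\mathbb E\operatorname{tr}(C-C_\rho)=\mathbb E\operatorname{tr}(\Sigma-\Sigma_\rho)\to0$. Letting $\eta\to0$ slowly, we find

$$\mathbb E\,\mathrm{KL}(p\|\hat p)\ge\mathbb EL(\Sigma,C)-o(1)\ge\Delta\big(I(X;V)\big)-o(1).\tag{5}$$

The samples are i.i.d. given $D$, so

$$I(X;V)\le I(X;m)+11\,I(D;\theta\mid m)+B.$$

Given $X$, we have $m\sim\mathcal N(0,\rho I+\Sigma)$. Therefore

$$I(X;m)\le\mathbb EL(\rho I+\Sigma,\rho I)\le\frac{\mathbb E\operatorname{tr}\Sigma}{2\rho}.$$

The vector $\theta-m$ has second moment $\mathbb E\Sigma$. Therefore

$$I(D;\theta\mid m)\le\mathbb E\,\mathrm{KL}\big(p\,\|\,\mathcal N(m,\mathbb E\Sigma)\big)=\tfrac12\log\det\mathbb E\Sigma-\tfrac12\mathbb E\log\det\Sigma_\rho=\Delta(0)+o(1).$$

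Thus $I(X;V)\le B+11\Delta(0)+o(1)$. Insert this into (5), and use the continuity of the convex function $\Delta$ on $(0,\infty)$. ∎

## C. Proofs for Gaussian Designs

### C.1 Finite-dimensional bounds

Let $\mathcal W_N(C)$ be the Wishart law of $\frac1N\sum_{k=1}^Ng_kg_k^\top$, where the $g_k$ are i.i.d. $\mathcal N(0,C)$. Stein's loss is invariant under simultaneous congruence. In computing $\Delta$ we may therefore assume $\Sigma^{-1}\sim\mathcal W_n(I)$.

On positive definite matrices, the measure $\lambda(dA)=(\det A)^{-(d+1)/2}dA$ is invariant under congruence and inversion. With respect to $\lambda$, the law $\mathcal W_N(C)$ has density

$$e^{-NL(A,C)}/Z_N,\qquad Z_N=\Gamma_d(N/2)\,(2e/N)^{Nd/2},$$

where $\Gamma_d$ is the multivariate gamma function. Treat $N$ as a real variable, and put

$$\ell_N=-\partial_N\log Z_N,\qquad h_N=\log Z_N+N\ell_N,\qquad R_N=h_n-h_N .$$

Under $\mathcal W_N(C)$, the loss $L(A,C)$ has mean $\ell_N$ and variance $-\partial_N\ell_N$, and the entropy relative to $\lambda$ is $h_N$. By inversion invariance, $\Sigma$ has entropy $h_n$.

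Fix $c>0$. Uniformly for $N\ge(1+c)d$, the digamma and trigamma expansions give

$$\ell_N=\frac12\sum_{i=0}^{d-1}\log\frac N{N-i}+O\!\Big(\frac dN\Big),\qquad \partial_NR_N=-N\partial_N\ell_N=\frac12\sum_{i=0}^{d-1}\frac i{N-i}+O\!\Big(\frac dN\Big).\tag{6}$$

**Lemma C.1.** *For integers $N\ge n\ge d+2$,*

$$\ell_N\le\Delta(R_N)\le\bar\ell_N:=\frac d2\log\frac N{N-d-1}-\ell_N .$$

*Proof.* The first inequality is the Shannon lower bound (Berger, 1971), taken relative to $\lambda$. For any $\hat\Sigma$ with finite information and loss, expanding the divergence gives

$$\big[I(\Sigma;\hat\Sigma)-R_N\big]+N\big[\mathbb EL(\Sigma,\hat\Sigma)-\ell_N\big]=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Sigma\mid\hat\Sigma)\,\|\,\mathcal W_N(\hat\Sigma)\big)\ge0.\tag{7}$$

For the second inequality, draw $N-n$ centered false posterior samples $u_k\sim\mathcal N(0,\Sigma)$, and let $M=nI+\sum_ku_ku_k^\top$. By conjugacy, $\Sigma^{-1}$ given the samples has law $\mathcal W_N(NM^{-1})$. The samples therefore carry information $h_n-h_N=R_N$. The conditional mean $\hat\Sigma=M/(N-d-1)$ has expected loss $\bar\ell_N$. ∎

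In both regimes of Theorem 3.1, $\Delta(0)=\bar\ell_n=O(d^2/n)$. By convexity, the slope of $\Delta$ at $R$ is at most $\Delta(0)/R$ in magnitude. Together with Theorem 2.3, this gives

$$\mathcal E(\beta d^2)=\Delta(R)+o(d^2/n)\qquad\text{whenever }R=\beta d^2+o(d^2).\tag{8}$$

**Proof of Theorem 3.1(a).** Take $N=\lceil ne^{4\beta}\rceil$. By (6),

$$R_N=(1+o(1))\frac{d^2}4\log\frac Nn=\beta d^2+o(d^2).$$

Also by (6), both $\ell_N$ and $\bar\ell_N$ equal $(1+o(1))\,d^2/(4N)$. Apply Lemma C.1 and (8). ∎

### C.2 The threshold

Now let $n/d\to\delta$ and $N=\lceil\tau d\rceil$. Riemann sums in (6) give

$$\ell_N/d\to\mathsf D(\tau),\qquad\bar\ell_N/d\to\mathsf F'(\tau),\qquad R_N/d^2\to\mathsf F(\tau)-\mathsf F(\delta)=\beta .$$

By Lemma C.1 and (8), every limit point of $\mathcal E(\beta d^2)/d$ lies in $[\mathsf D(\tau),\mathsf F'(\tau)]$. It remains to decide when the lower endpoint is reached.

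For a probability measure $\nu$ with compact support in $(0,\infty)$, define

$$w_\nu(\zeta)=\int\frac{\nu(dt)}{1-\zeta t}.$$

Let $\psi_\nu$ be its local inverse near $w=1$. This function determines $\nu$. We use two standard facts.

1. Suppose the matrices $C_d$ have spectra in a fixed compact subset of $(0,\infty)$, and their spectral distributions tend to $\nu$. Then the spectral distribution of $\mathcal W_N(C_d)$ tends in probability to the law whose $\psi$-function is $\psi_\nu(w)\,\tau/(\tau-1+w)$. This is the Marchenko–Pastur theorem in $S$-transform form (Marchenko & Pastur, 1967; Silverstein, 1995).
2. Suppose the ratio of degrees of freedom to dimension tends to a limit above one. Then the norms of a white Wishart matrix and of its inverse are below a constant with probability tending to one. They also have asymptotically bounded moments of every fixed order (see Halko et al., 2011, Sec. 10).

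Let $\mu$ be the limiting spectral law of $\Sigma$. Inverting a matrix replaces $w_\nu(\zeta)$ by $1-w_\nu(1/\zeta)$. Fact 1, with $C_d=I$ and ratio $\delta$, therefore gives

$$\psi_\mu(w)=\frac{(w-1)(\delta-w)}{\delta w}.$$

So the limit in Fact 1 equals $\mu$ exactly when $\psi_\nu$ equals

$$\psi(w)=\frac{(w-1)(\delta-w)(\tau-1+w)}{\delta\tau w}.$$

**Lemma C.2.** *A probability measure $\nu$ with compact support in $(0,\infty)$ and $\psi_\nu=\psi$ exists if and only if $\tau\ge\tau_*$.*

*Proof.* Put $s=\tau-1$ and $c=s-1-\delta$. Then

$$\delta\tau w^2\psi'(w)=\delta s-cw^2-2w^3 .$$

This cubic has exactly one positive root. That root exceeds $1$, because the value at $1$ is $(\delta-1)\tau>0$.

Minimizing over $w<0$ shows that a negative root exists exactly when $c\ge3(\delta s)^{1/3}$. In that case all three roots are real. By the factorization of $x^3+y^3+z^3-3xyz$, the quantity $s-1-\delta-3(\delta s)^{1/3}$ has the sign of $s^{1/3}-1-\delta^{1/3}$. So a negative root exists exactly when $\tau\ge\tau_*$.

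*Sufficiency.* If $\tau\ge\tau_*$, all critical values of $\psi$ are real or infinite. The inverse branch with $w(0)=1$ therefore continues analytically to both half-planes. It is nonreal there, because $\psi$ is real on the real line. Since $w'(0)>0$, it preserves the upper half-plane.

The same branch continues along $(-\infty,0]$ with values in $(0,1]$. It also continues through $\zeta=\infty$ with value $0$, because the pole of $\psi$ at $0$ is simple.

Thus $g(x)=w(1/x)-1$ is analytic off a compact interval in $(0,\infty)$ and real on the rest of the real line. It vanishes at infinity and maps the upper half-plane to the lower one. By the Nevanlinna representation,

$$g(x)=\int\frac{\sigma(dt)}{x-t}$$

for a finite positive measure $\sigma$ on that interval. Since $g(0)=-1$, the measure $\nu(dt)=\sigma(dt)/t$ has mass one. It satisfies $w_\nu=w$.

*Necessity.* Suppose $\nu$ exists, and let $a>0$ be the left endpoint of its support. Put $v(x)=\int\frac{x}{x-t}\,\nu(dt)$. By analytic continuation, $\psi(v(x))=1/x$ on $(0,a)$.

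On that interval $v$ is negative and decreasing, and $\psi(v)>0$ forces $v>-s$. So $v$ has a finite negative limit $v_*$ at $a$.

If $\psi'(v_*)\ne0$, then $v$ extends analytically across $a$ with real values. By Stieltjes inversion, this contradicts $a\in\operatorname{supp}\nu$. Hence $v_*$ is a negative root of the cubic, and $\tau\ge\tau_*$. ∎

### C.3 Proof of Theorem 3.1(b)

*Attainment for $\tau\ge\tau_*$.* Take $\nu$ from Lemma C.2. Choose matrices $C_0=C_0(d)$ with spectra in its support and spectral distributions tending to $\nu$.

Let $\mathcal S$ be the set of matrices whose spectrum lies in a compact interval $J\subset(0,\infty)$ and whose spectral distribution is within $\eta_d$ of $\mu$ in Wasserstein-1 distance. By Facts 1 and 2, we can fix $J$ and choose $\eta_d\to0$ so that $\mathcal S$ has probability tending to one both under the law of $\Sigma$ and under $\mathcal W_N(C_0)$. Let

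$$\mathcal B=\{A:|L(A,C_0)-\ell_N|\le\sqrt d\}.$$

By (6), the Wishart losses have variance $O(1)$. The statistic $L(A^{-1},I)$ varies by $o(d)$ over $\mathcal S$, so it equals $\ell_n+o(d)$ throughout $\mathcal S$. The density of $\Sigma$ is thus $e^{-h_n+o(d^2)}$ on $\mathcal S$.

Likewise, $\mathcal W_N(C_0)$ has density $e^{-h_N+o(d^2)}$ on $\mathcal B$, and gives $\mathcal S\cap\mathcal B$ probability tending to one. Hence

$$\lambda(\mathcal S)\le e^{h_n+o(d^2)},\qquad\lambda(\mathcal S\cap\mathcal B)\ge e^{h_N-o(d^2)} .$$

Both $\lambda$ and $\mathcal S$ are rotation invariant. Averaging over a Haar orthogonal matrix $O$ shows that some $A_0\in\mathcal S$ satisfies

$$\Pr(OA_0O^\top\in\mathcal B)\ge\alpha,\qquad\alpha=e^{-R_N-o(d^2)} .$$

Every $A\in\mathcal S$ is within $2\eta_dd$, in nuclear norm, of a rotation of $A_0$. On matrices with spectrum in $J$, the loss $L(\cdot,C_0)$ is $O(1)$-Lipschitz in that norm. So, uniformly over $A\in\mathcal S$,

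$$\Pr\big(L(A,OC_0O^\top)\le\ell_N+o(d)\big)\ge\alpha .$$

Take $\lceil d/\alpha\rceil$ independent rotations of $C_0$ as a codebook, and encode $\Sigma$ by the codeword with the least loss. This loss is at most $\ell_N+o(d)$, except on an event of probability at most $e^{-d}+\Pr(\Sigma\notin\mathcal S)=o(1)$. The loss is always $O(d+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1})$. By Fact 2 and Cauchy–Schwarz, the exceptional event therefore contributes $o(d)$ to its mean.

Fixing a codebook that does at least as well as the average gives $\Delta(R_N+o(d^2))\le\ell_N+o(d)$. By (8), $\mathcal E(\beta d^2)/d\to\mathsf D(\tau)$.

*Strict inequality for $\tau<\tau_*$.* Suppose $\mathsf D(\tau)$ is a limit point. By (8), along a subsequence there are $\hat\Sigma$ with

$$I(\Sigma;\hat\Sigma)\le R_N,\qquad\mathbb EL(\Sigma,\hat\Sigma)\le\ell_N+o(d).$$

We first arrange that $\hat\Sigma$ has bounded spectrum. Choose a compact interval $J\subset(0,\infty)$ that contains $1$ and, with probability tending to one, the spectrum of $\Sigma$. Let $\Sigma'=\Sigma$ on that event, and $\Sigma'=I$ otherwise. Put $C=\mathbb E[\Sigma\mid\hat\Sigma]$ and $C'=\mathbb E[\Sigma'\mid\hat\Sigma]$. Then $\mathbb EL(\Sigma,C)\le\mathbb EL(\Sigma,\hat\Sigma)$, and

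$$\mathbb EL(\Sigma,C')-\mathbb EL(\Sigma,C)=\mathbb EL(C,C')\le\tfrac12\mathbb E\operatorname{tr}\big[(C-C')(C'^{-1}-C^{-1})\big]=o(d).$$

The last step is Cauchy–Schwarz, with $\mathbb E\|C-C'\|_F^2=o(d)$ and $\mathbb E\|C^{-1}\|_F^2\le\mathbb E\operatorname{tr}\Sigma^{-2}=O(d)$. Both estimates follow from Jensen's inequality and Fact 2. We may therefore replace $\hat\Sigma$ by $C'$, whose spectrum lies in $J$.

By (7), the law of $(\Sigma,\hat\Sigma)$ now has divergence $o(d^2)$ from the law in which $\hat\Sigma$ has the same marginal and $\Sigma\sim\mathcal W_N(\hat\Sigma)$.

Let $f$ be bounded and Lipschitz. Under the second law, given $\hat\Sigma$, the statistic $\frac1d\operatorname{tr}f(\Sigma^{1/2})$ is an $O(1/d)$-Lipschitz function of the underlying standard Gaussian matrix. It therefore deviates from its conditional mean by any fixed amount with probability at most $2e^{-c'd^2}$, for some $c'>0$ (Guionnet & Zeitouni, 2000). The inequality

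$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}$$

shows that the same deviation has probability $o(1)$ under the true law.

Under the true law, the spectral distribution of $\Sigma$ tends to $\mu$. A diagonal argument over a countable convergence-determining family of functions $f$ thus yields deterministic matrices $C_d$, with spectra in $J$, for which the mean spectral distribution of $\mathcal W_N(C_d)$ tends to $\mu$.

Pass to a subsequence along which the spectral distribution of $C_d$ converges to some $\nu$. Fact 1 gives $\psi_\nu=\psi$, and Lemma C.2 gives $\tau\ge\tau_*$, a contradiction. ∎
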